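# THE CURSE OF DIMENSIONALITY IN FUNCTION-ON-FUNCTION DIMENSION REDUCTION: A SQUARE-ROOT LAW FOR WEAK CONDITIONAL MOMENTS

Claude

*Autonomous unpublished manuscript*

Weak conditional moments were introduced so that the central subspace could be found without estimating $E(X|Y)$ for a functional response. We determine how much can be gained in this way. Suppose the predictor is a Gaussian random function and the mean response is a bi-Lipschitz function, with any fixed distortion $K>1$, of $d$ standardized indices. Suppose also that the fourth moment of the response and the roughness of the index functions are polynomially bounded in $d$. Then estimating $E(X|Y)$ requires $\exp(cd)$ observations, whereas the minimax sample size for the central subspace is $\exp\{\Theta(\sqrt{d\log d})\}$. The upper bound is attained by weak moments with the linear kernel. The lower bound holds for every estimator, even without noise. Below this threshold, for $n\ge d$, the minimax number of missed directions is of order $d\log d/\log n$; above it, the loss is a negative power of $n$. Polynomial weak moments up to order $C\sqrt d$ are always exhaustive, while those up to order $c\sqrt d$ can miss a direction whatever the kernel. For links that retain only the $a$th power of large distances, $0<a\le 1$, the square roots are replaced by the power $1/(1+a)$.

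*MSC subject classifications:* Primary 62G08; secondary 62C20, 62R10, 62B05.

*Keywords and phrases:* Central subspace, exhaustiveness, function-on-function regression, minimax sample size, structural dimension, weak conditional moment.

**1. Introduction.** We determine the order of the logarithm of the sample size needed for linear sufficient dimension reduction (SDR) with a Gaussian functional predictor, a functional response and a large number of indices. The link is nonparametric. It is required to have a bounded derivative and to respond to shifts of the indices.

Let $X$ and $Y$ be random elements of Hilbert spaces, and suppose that
$$Y\perp\!\!\!\perp X\mid T(X),\tag{1.1}$$
where $T$ is a bounded linear operator into $\mathbb R^d$. The smallest possible $\mathrm{ran}(T^*)$ is the central subspace $\mathcal S_{Y|X}$. Sliced Inverse Regression (Li [19]) and its functional version (Ferré and Yao [10]) recover it from $E(X|Y)$. Li and Song [18] argued that this route suffers from the curse of dimensionality when $Y$ is a function. They replaced conditional moments by weak conditional moments, which are projections on to a feature space of $Y$. Their estimators, WIRE, WAVE and WDR, are unbiased for any feature space, even the small one generated by the linear kernel.

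This leaves the motivating question unanswered. Unbiasedness does not say that the weak moments see every direction, or that they see it strongly enough to be useful. Is the central subspace really easier to estimate than $E(X|Y)$, and if so, by how much? A functional response makes the question pressing, because it can carry any number of indices without confounding them.

Most of the existing theory fixes $d$ or assumes a signal strength. Chen et al. [6] obtained the minimax rate of functional Sliced Inverse Regression for fixed $d$ under a coverage condition. Damian, Lee and Bruna [7] recovered general Gaussian multi-index models from Hermite tensors, with constants that depend on the link. The closest work on growing $d$ is that of Huang, Tian and Lin [11], for a scalar response. They expressed the minimax risk through the smallest nonzero eigenvalue of $\mathrm{var}[E(X|Y)]$, and found that the required sample size typically grows exponentially in $d$. A separate literature studies the estimation of a Lipschitz regression function itself. See Bizeul and Klartag [5] for scalar functions in high dimension, and Adcock, Griebel and Maier [1], Adcock, Maier and Parhi [2] and Liu [20] for operators.

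For bi-Lipschitz links, under the assumptions of Section 3, our answers are as follows.

| Target | Sample size | Result |
|---|---|---|
| Any fixed proportion, less than one, of $\mathcal S_{Y\mid X}$ | polynomial in $d$ | Theorem 5 |
| All of $\mathcal S_{Y\mid X}$ | $\exp\{\Theta(\sqrt{d\log d})\}$ | Theorems 3 and 4 |
| $E(X\mid Y)$, even with $\mathcal S_{Y\mid X}$ known | at least $\exp(cd)$ | Theorem 6 |

Thus weak moments reduce the exponent to about its square root, and no method reduces its order further. Neither a coverage condition nor an eigenvalue gap is assumed; both are derived.

The square root comes from balancing two costs. Polynomials of degree $k$ approximate the link with error about $\sqrt{d/k}$, and estimating their coefficients costs about $d^k$ observations. That error is large enough to conceal a single index. However, if we shift the predictor by $\tau$ standard deviations along that index, the mean response moves by at least $\tau$, while the bound on the approximation error is unchanged. The shift can be imitated by reweighting the sample, at a cost of about $e^{\tau^2}$. Minimizing $k\log d+\tau^2$ subject to $\tau\gtrsim\sqrt{d/k}$ gives $\sqrt{d\log d}$. For the converse we construct nearly isometric links that force every estimator to pay one of these costs.

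Section 2 introduces the weak moments and Section 3 the class of regressions. Section 4 treats exhaustiveness at the population level. Section 5 gives two estimators and their convergence rates, and Section 6 gives the lower bounds. All proofs are in the Appendix.

**2. Standardized scores and weak moments.** Let $\mathcal H_X$ and $\mathcal H_Y$ be separable, infinite-dimensional Hilbert spaces.

**Assumption 1.** $X$ is Gaussian with mean zero and injective variance operator $\Sigma_{XX}$, $E\|Y\|^2<\infty$, and (1.1) holds. The operator $T$ is scaled so that $U=T(X)\sim N(0,I_d)$.

Fix a linearly independent sequence $\phi_1,\phi_2,\ldots$ with dense span in $\mathcal H_X$. Gram–Schmidt orthonormalization of the variables $\langle\phi_j,X\rangle$ yields independent standard normal scores $Z_1,Z_2,\ldots$. Every $\langle f,X\rangle$ is a linear combination of these with coefficients in $\ell^2$, and we identify $f$ with its coefficients. Then $U=B^{\mathsf T}Z$ for an isometry $B:\mathbb R^d\to\ell^2$, and $\mathrm{ran}(T^*)$ becomes $\mathcal S=\mathrm{ran}(B)$.

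Write $P_{\mathcal V}$ for the projection on to a subspace $\mathcal V$ of $\ell^2$, and $\Pi_p$ for the projection on to the first $p$ coordinates. Put
$$Z^{(p)}=(Z_1,\ldots,Z_p)^{\mathsf T},\qquad \mathcal S_p=\Pi_p\mathcal S,\qquad \eta_p=\|(I-\Pi_p)B\|_{\rm op}.$$
The loss of a $d$-dimensional subspace $\mathcal V$ is
$$L(\mathcal V,\mathcal S)=d-\mathrm{tr}(P_{\mathcal V}P_{\mathcal S})=\tfrac12\|P_{\mathcal V}-P_{\mathcal S}\|_{\rm HS}^2.$$
This is $d$ minus the sum of squared canonical correlations between the estimated and true predictors, the population version of the criterion in [18]. It counts the missed directions.

For a function $V$ of $X$ and a kernel $\kappa_Y$, the weak conditional moment of [18] is the inducing function of $M_{YY}^\dagger M_{YV}$. Here $M_{YV}=E[\kappa_Y(\cdot,Y)\otimes V]$ and $M_{YY}=E[\kappa_Y(\cdot,Y)\otimes\kappa_Y(\cdot,Y)]$. The factor $M_{YY}^\dagger$ is injective on its domain, so it does not affect which directions are seen. We omit it and call $M_{YV}$ the *weak moment* of $V$. For the linear kernel this is $E(Y\otimes V)$. Such tensors always carry the Hilbert–Schmidt norm.

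Let $H_\alpha$ be the orthonormal Hermite polynomials, and let $\mathbf H_k(u)=(H_\alpha(u))_{|\alpha|\le k}$, in as many variables as $u$ has.

**Definition 1.** For $h\in\mathbb R^p$ and a $p\times d$ matrix $W$ with orthonormal columns, let
$$g_{h,W}(z)=\exp(h^{\mathsf T}z-\|h\|^2/2)\,\mathbf H_k\{W^{\mathsf T}(z-h)\}.$$
The *tilted weak moment* of degree $k$ is $M(h,W)=E[Y\otimes g_{h,W}(Z^{(p)})]$.

Gaussian reweighting was used in dimension reduction by Yuan et al. [22], to estimate smoothed gradients. Here it is combined with a degree $k$ that grows with $d$.

**3. Regressions with many indices.** Write $E(Y|X)=F(U)$. Fix $K>1$ and $0<a\le1$, and let $\omega(r)=\min(r,r^a)$.

**Assumption 2.** The link $F:\mathbb R^d\to\mathcal H_Y$ is Lipschitz, $\|DF\|_{\rm HS}^2\le K^2d$ almost everywhere, and
$$E\|F(U+h)-F(U)\|^2\ge\omega(\|h\|)^2\quad\text{for all }h\in\mathbb R^d.\tag{3.1}$$

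Under Assumptions 1 and 2, $\mathcal S$ is the central subspace. Indeed, if $\mathcal S'$ is sufficient and $h\perp\mathcal S'$, then $F(U+B^{\mathsf T}h)=F(U)$ almost surely. Hence $B^{\mathsf T}h=0$, and $\mathcal S\subseteq\mathcal S'$.

Assumption 2 is implied by the pointwise condition
$$\omega(\|u-u'\|)\le\|F(u)-F(u')\|\le K\|u-u'\|,\tag{3.2}$$
which for $a=1$ says that $F$ is bi-Lipschitz. It also covers links that are not injective. An example is a suitable constant multiple of $\sum_j|u_j|v_j$, with orthonormal functions $v_j$. Other kernels are included on replacing $Y$ by $\kappa_Y(\cdot,Y)$ in the assumptions.

For estimation we also fix $A\ge2$ and $\beta>0$.

**Assumption 3.** $E\|Y\|^4\le d^{2A}$, and $\eta_p\le(d^A/p)^\beta$ for all $p$.

The second condition is a smoothness condition on the index functions. Let $\mathcal P_a$ be the set of laws satisfying Assumptions 1 through 3, and let $\mathcal P_a^*$ be the subset satisfying (3.2). Our main upper bound holds on the larger class and the lower bounds hold on the smaller one.

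From now on $c,C$ and their subscripted versions are positive constants that depend only on $(K,a,A,\beta)$, unless stated otherwise. The dimension $d$ is known and sufficiently large. We write
$$t_d=(d\log d)^{1/(1+a)},\qquad \tau_k=(144K^2d/k)^{1/(2a)}.$$

**4. Exhaustiveness of weak moments.** Tilted weak moments ignore shifts orthogonal to the central subspace, and they detect every sufficiently long shift within it.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold, $\eta_p^2\le1/(4d)$ and $1\le k\le d$. Let the columns of $W_0$ be an orthonormal basis of $\mathcal S_p$.*

*(a) If $v\in\mathbb R^p$ is orthogonal to $\mathcal S_p$, then $M(h+v,W)=M(h,W)$ for all $h$ and $W$.*

*(b) If $h\in\mathcal S_p$ and $\|h\|\ge\tau_k$, then $\|M(h,W_0)-M(0,W_0)\|\ge3$.*

Expanding the exponential weight turns this into a statement about polynomial moments. Define
$$M_J=E[Y\otimes\mathbf H_J(Z^{(p)})],\qquad F_J(z)=M_J\mathbf H_J(z),\qquad \Lambda_J=E[DF_J(Z^{(p)})^*DF_J(Z^{(p)})].$$
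The $p\times p$ matrix $\Lambda_J$ is a quadratic function of the weak moments of order at most $J$. For $J=1$ it is the linear-kernel WIRE matrix without the factor $M_{YY}^\dagger$. For $J=2$ it uses the same moments as the linear-kernel WAVE and WDR.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\eta_p^2\le1/(4d)$. Then $\mathrm{ran}(\Lambda_J)\subseteq\mathcal S_p$ for every $J$. There are constants $C_0,C$ such that, if $J\ge C_0d^{1/(1+a)}$, then $\mathrm{ran}(\Lambda_J)=\mathcal S_p$ and the $d$th largest eigenvalue of $\Lambda_J$ is at least $\exp(-Cd^{1/(1+a)})$.*

One might expect a richer kernel to permit a lower order. In the worst case it does not, even if true conditional moments are used.

**Theorem 2.** *There is $c>0$ such that, for any $X$ as in Assumption 1, some response $Y$ satisfies Assumption 1 and (3.2) with $U=Z^{(d)}$, and*
$$E[H_\alpha(Z)\mid Y]=0\quad\text{whenever }\alpha_1\ge1\text{ and }|\alpha|\le c\,d^{1/(1+a)}.$$

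In this regression the conditional moments of $X$ up to the stated order are unchanged if $Z_1$ is replaced by an independent copy. The same then holds for the weak moments under every kernel. In particular WIRE, WAVE and WDR all miss the first index.

**5. Estimators and their convergence rates.** Let $(X_i,Y_i)$, $i\le n$, be an i.i.d. sample. The operator $\Sigma_{XX}$ is unknown. Put $\xi_i=(\langle\phi_j,X_i\rangle)_{j\le p}$ and
$$\hat Z_i=\Big(n^{-1}\sum_{l=1}^n\xi_l\xi_l^{\mathsf T}\Big)^{-1/2}\xi_i.$$
A subspace $\mathcal V$ of $\mathbb R^p$ gives the predictors $v^{\mathsf T}\hat Z$, $v\in\mathcal V$, and so an estimate $\hat{\mathcal S}$.

The first estimator solves an eigenvalue problem. Replace $M_J$ in $\Lambda_J$ by $\hat M_J=n^{-1}\sum_iY_i\otimes\mathbf H_J(\hat Z_i)$, and take the span of the first $d$ eigenvectors.

**Corollary 1.** *Let $p=\lceil d^{A+1/\beta}\rceil$ and $J=\lceil C_0d^{1/(1+a)}\rceil$. There is $C$ such that, if $\log n\ge Cd^{1/(1+a)}\log d$, this estimator satisfies $L(\hat{\mathcal S},\mathcal S)\le2/d$ with probability tending to 1 as $d\to\infty$, uniformly over $\mathcal P_a$.*

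Since $(p+1)^J\le n$ here, the computation is polynomial in $n$, given the $\xi_i$ and the inner products $\langle Y_i,Y_l\rangle$.

The second estimator improves the power of $\log d$. Let $p=\lfloor n^{1/8}\rfloor$, let $\psi$ be the radial projection on to the ball of radius $n^{1/8}$, and set
$$\hat M(h,W)=\frac1n\sum_{i=1}^n\psi\{Y_i\otimes g_{h,W}(\hat Z_i)\},\qquad 
\hat\Delta(v)=\sup_{\|h\|\le\tau_k,\;W}\|\hat M(h+v,W)-\hat M(h,W)\|.$$

**Definition 2.** The *Tilted Weak Moment Estimator* takes $k=\lceil t_d/\log d\rceil$ and chooses a $d$-dimensional $\hat{\mathcal V}\subseteq\mathbb R^p$ that minimizes $\sup\{\hat\Delta(v):v\perp\mathcal V,\ \|v\|=1\}$.

**Theorem 3.** *There are $c,C$ such that, if $n\ge\exp(Ct_d)$, the Tilted Weak Moment Estimator satisfies*
$$\sup_{\mathcal P_a}E\,L(\hat{\mathcal S},\mathcal S)\le n^{-c}.$$

We have not optimized the power of $n$, and we do not claim that this second estimator can be computed in polynomial time.

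**6. Optimality.** The exponent in Theorem 3 has the right order, however close $K$ is to 1. All infima below are over all estimators.

**Theorem 4.** *There is $c>0$ such that, as $d\to\infty$ with $n\le\exp(ct_d)$,*
$$\inf_{\hat{\mathcal S}}\sup_{\mathcal P_a^*}P\{L(\hat{\mathcal S},\mathcal S)\ge1/2\}\to1.$$
*This remains true if $\Sigma_{XX}$ is known and $Y=F(U)$ is observed without noise.*

Together, Theorems 3 and 4 give the main conclusion.

**Corollary 2.** *Let $n^*(d)$ be the smallest sample size at which the minimax expected loss is at most $1/4$. Over either $\mathcal P_a$ or $\mathcal P_a^*$,*
$$\log n^*(d)\asymp(d\log d)^{1/(1+a)}.$$

For bi-Lipschitz links we can also describe what happens below the threshold.

**Theorem 5.** *There is $c>0$ such that, for $d\le n\le\exp(c\sqrt{d\log d})$,*
$$\inf_{\hat{\mathcal S}}\sup_{\mathcal P_1^*}E\,L(\hat{\mathcal S},\mathcal S)\asymp\frac{d\log d}{\log n}.$$

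The factor $\log d/\log n$ also governs the estimation of scalar Lipschitz functions [5]. What is particular to dimension reduction is how this slow rate ends. At $\log n=c\sqrt{d\log d}$, the number of missed directions is still of order $\sqrt{d\log d}$. Once $\log n$ is larger by a constant factor, all of them are recovered with exponentially small error. The conditional mean remains out of reach long after this point.

**Theorem 6.** *For every $\delta\in(0,1)$ there is $c=c(K,\delta)>0$ such that, if $d$ is large enough and $n\le e^{cd}$, then*
$$\inf_{\hat m}\sup_{\mathcal P_1^*}E\{\hat m(Y)-E(U_1|Y)\}^2\ge1-\delta,$$
*where $(X,Y)$ is a new observation. This remains true if $T$ and $\Sigma_{XX}$ are known and there is no noise.*

The estimate $\hat m=0$ has risk at most 1. So throughout the range $C\sqrt{d\log d}\le\log n\le cd$, weak moments find the whole central subspace, although in the worst case no estimate of this coordinate of $E(X|Y)$ does appreciably better than ignoring the data.

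## APPENDIX: PROOFS

**A.1. Hermite polynomials.** For $\mathbf H_k$ in $l$ variables, $\xi\sim N(0,I_l)$ and $r\ge2$,
$$\|\partial_v\mathbf H_k\|\le\sqrt k\,\|v\|\,\|\mathbf H_k\|,\qquad \{E\|\mathbf H_k(\xi)\|^r\}^{2/r}\le\{(r-1)(l+1)\}^k.\tag{A.1}$$
For the first bound, apply the Cauchy–Schwarz inequality to $\partial_vH_\alpha=\sum_iv_i\sqrt{\alpha_i}H_{\alpha-e_i}$ and sum over $\alpha$. The second follows from the hypercontractive inequality $\|H_\alpha\|_{L_r}\le(r-1)^{|\alpha|/2}$ (Janson [14]), because there are at most $(l+1)^k$ indices.

A Lipschitz Hilbert-valued function $f$ with Hermite coefficients $f_\alpha$ satisfies $E\|\partial_if\|^2=\sum_\alpha\alpha_i\|f_\alpha\|^2$. Suppose $\eta_p<1$, so that $\dim\mathcal S_p=d$. Let $Q_k$ be the $L_2$-projection on to polynomials of degree at most $k$ in $W_0^{\mathsf T}Z$. If $f$ is Lipschitz on $\mathbb R^d$ and $\|Df\|_{\rm HS}\le\ell$, then
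$$E\|f(U)-Q_kf(U)\|^2\le\ell^2(k^{-1}+\eta_p^2).\tag{A.2}$$
To see this, expand $f(U)$ in an orthonormal basis of $\mathcal S+\mathcal S_p$ that begins with $W_0$. Terms of degree above $k$ contribute at most $\ell^2/k$. Terms involving a coordinate outside $\mathcal S_p$ contribute at most $E\|Df(U)B^{\mathsf T}(I-P_{\mathcal S_p})\|_{\rm HS}^2$. This is at most $\ell^2\eta_p^2$, since $P_{\mathcal S_p}B=\Pi_pB$.

**A.2. Exhaustiveness.**

*Proof of Proposition 1.* By the Gaussian change of measure,
$$M(h,W)=E[F(U+B^{\mathsf T}h)\otimes\mathbf H_k(W^{\mathsf T}Z^{(p)})].$$
If $v\in\mathbb R^p$ is orthogonal to $\mathcal S_p$, then $B^{\mathsf T}v=0$. This proves (a).

For (b), the square matrix $W_0^{\mathsf T}B$ has singular values at least $(1-\eta_p^2)^{1/2}$, so $\|B^{\mathsf T}h\|\ge\|h\|/2$. Put $f(u)=F(u+B^{\mathsf T}h)-F(u)$. By (3.1),
$$\|f(U)\|_{L_2}\ge\omega(\tau_k/2)\ge\tau_k^a/2=6K\sqrt{d/k}.$$
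By (A.2) with $\ell=2K\sqrt d$, we have $\|f(U)-Q_kf(U)\|_{L_2}\le3K\sqrt{d/k}$. Therefore
$$\|M(h,W_0)-M(0,W_0)\|=\|Q_kf(U)\|_{L_2}\ge3K\sqrt{d/k}\ge3.\qquad\square$$

*Proof of Theorem 1.* The variable $E[F(U)|Z^{(p)}]$ is a function of $W_0^{\mathsf T}Z$, and hence so is its polynomial projection $F_J$. Thus $\mathrm{ran}(\Lambda_J)\subseteq\mathcal S_p$.

Let $v\in\mathcal S_p$ be a unit vector, and take it as the first column of $W_0$. Write $W_0^{\mathsf T}Z=(s,w)$ and $F_{i\mu}=E[F(U)H_i(s)H_\mu(w)]$. Then
$$v^{\mathsf T}\Lambda_Jv=\sum_{i+|\mu|\le J}i\|F_{i\mu}\|^2,\qquad\sum_{i\ge1,\ \mu}\|F_{i\mu}\|^2\le K^2d.$$
Take $k=\lceil d^{1/(1+a)}\rceil$ and $\tau=\tau_k$, so that $\tau^2\le Cd^{1/(1+a)}$. The $(j,\mu)$ component of $M(\tau v,W_0)-M(0,W_0)$ is $\sum_{i>j}q_{ji}F_{i\mu}$, where $q_{ji}=E[H_i(s+\tau)H_j(s)]$. The binomial formula for Hermite polynomials gives
$$q_{ji}^2=\binom ij\frac{\tau^{2(i-j)}}{(i-j)!},\qquad\text{so that}\qquad\sum_{j\le k}\sum_{i>j}2^iq_{ji}^2\le4^{k+1}e^{4\tau^2}=:D^2.$$
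Split the sum over $i$ at $J-k$, and apply the Cauchy–Schwarz inequality to each part. Proposition 1(b) yields
$$3\le D\,(v^{\mathsf T}\Lambda_Jv)^{1/2}+2^{-(J-k)/2}DK\sqrt d.$$
For $C_0$ large, the last term is at most 1. Hence $v^{\mathsf T}\Lambda_Jv\ge4D^{-2}\ge\exp(-Cd^{1/(1+a)})$. $\square$

**A.3. Upper bounds.** In this subsection $Z_i$ denotes the vector of the first $p$ scores of $X_i$. Let $\hat\Sigma=n^{-1}\sum_iZ_iZ_i^{\mathsf T}$. Then $\hat Z_i=O\hat\Sigma^{-1/2}Z_i$ for an orthogonal matrix $O$. Our criteria are invariant under rotations, so we may take $O=I$. The estimate corresponding to $\hat{\mathcal V}$ is then $\hat{\mathcal S}=\hat\Sigma^{-1/2}\hat{\mathcal V}$.

Gaussian concentration gives $P(\|Z_i\|>\sqrt p+x)\le e^{-x^2/2}$. The singular values of an $n\times p$ standard Gaussian matrix lie in $\sqrt n\pm2\sqrt p$ with probability at least $1-2e^{-p/2}$ (Davidson and Szarek [8]). On that event, if $p\le n/100$,
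$$\|\hat\Sigma^{-1/2}-I\|_{\rm op}+\|P_{\hat{\mathcal S}}-P_{\hat{\mathcal V}}\|_{\rm op}\le C\sqrt{p/n}.\tag{A.3}$$
For two $d$-dimensional subspaces, $\|P_{\mathcal V}-P_{\mathcal V'}\|_{\rm op}=\|(I-P_{\mathcal V})P_{\mathcal V'}\|_{\rm op}$. Consequently
$$L(\hat{\mathcal S},\mathcal S)\le d\big\{C\sqrt{p/n}+\|(I-P_{\hat{\mathcal V}})P_{\mathcal S_p}\|_{\rm op}+\eta_p\big\}^2.\tag{A.4}$$

*Proof of Corollary 1.* Here $\eta_p\le1/d$. For $C$ large, (A.1) gives
$$E\|Y\otimes\mathbf H_J(Z^{(p)})\|^2\le d^A\{3(p+1)\}^J\le n^{1/50}.$$
By the inequalities of Chebyshev and Markov and by (A.3), the following hold with probability tending to 1:

- the average of $Y_i\otimes\mathbf H_J(Z_i)$ is within $n^{-1/3}$ of $M_J$;
- the average of the norms of these tensors is at most $n^{1/50}$;
- $\max_i\|\hat Z_i-Z_i\|\le n^{-2/5}$.

By (A.1) and Gronwall's inequality, $\|\mathbf H_J(\hat Z_i)-\mathbf H_J(Z_i)\|\le2\sqrt J\,n^{-2/5}\|\mathbf H_J(Z_i)\|$. Hence $\|\hat M_J-M_J\|\le2n^{-1/3}$, and for unit vectors $v$,
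$$|(v^{\mathsf T}\hat\Lambda_Jv)^{1/2}-(v^{\mathsf T}\Lambda_Jv)^{1/2}|\le\sqrt J\,\|\hat M_J-M_J\|\le n^{-1/4}.$$
As $\Lambda_J$ has rank $d$, the $(d+1)$th eigenvalue of $\hat\Lambda_J$ is at most $n^{-1/2}$. So $(v^{\mathsf T}\Lambda_Jv)^{1/2}\le2n^{-1/4}$ for unit $v\perp\hat{\mathcal V}$. By Theorem 1, $\|P_{\mathcal S_p}v\|\le n^{-1/5}$ for $C$ large. Now apply (A.4). $\square$

**Lemma 1.** *Let $p=\lfloor n^{1/8}\rfloor$, $k\ge1$, $\tau\ge0$ and $\sigma^2=d^Ae^{6(\tau+1)^2}\{7(d+1)\}^k$. If $\sigma\le n^{1/100}$, then under any law in $\mathcal P_a$, with probability at least $1-1/n$, (A.3) holds and*
$$\sup_{\|h\|\le\tau+1,\ W}\|\hat M(h,W)-M(h,W)\|\le n^{-1/10}.$$

*Proof.* Note that $d,k,\tau\le\sigma$. Put $\lambda=n^{1/8}$.

*Bias.* A change of measure, the Cauchy–Schwarz inequality and (A.1) give
$$E\|g_{h,W}(Z_1)\|^4=E\big[e^{3h^{\mathsf T}Z_1+3\|h\|^2/2}\|\mathbf H_k(W^{\mathsf T}Z_1)\|^4\big]\le e^{11\|h\|^2}\{7(d+1)\}^{2k}.$$
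So $V_{h,W}=Y_1\otimes g_{h,W}(Z_1)$ satisfies $E\|V_{h,W}\|^2\le\sigma^2$. Therefore
$$\|E\psi(V_{h,W})-M(h,W)\|\le\sigma^2/\lambda=o(n^{-1/10}).$$

*Deviation on a net.* The pairs $(h,W)$ have an $n^{-1}$-net of log-cardinality at most $Cpd\log n=o(\sqrt n)$. An average of $n$ i.i.d. Hilbert-valued variables bounded by $\lambda$ deviates from its mean by more than $x$ with probability at most $2\exp\{-nx^2/(8\lambda^2)\}$ (Pinelis [21]). Take $x=n^{-1/8}$. Outside an event of probability $e^{-\sqrt n/10}$, the averages of $\psi\{Y_i\otimes g_{h,W}(Z_i)\}$ are within $n^{-1/8}$ of their means at all net points.

*Perturbation.* Outside an event of probability $(n+2)e^{-p/2}$, we have (A.3), $\|Z_i\|\le2\sqrt p$ and $\|\hat Z_i-Z_i\|\le Cp/\sqrt n$ for all $i$. Consider the convex set where $\|z\|\le3\sqrt p$, $\|h\|\le\tau+1$ and $\|W\|_{\rm op}\le1$. On this set, by (A.1), the derivative of $g$ in $(z,h,W)$ has norm at most $C\sqrt{kp}\,\|g\|$. Now replace $Z_i$ by $\hat Z_i$, and a net point by any pair within distance $1/n$. By Gronwall's inequality, this changes $V=Y_i\otimes g$ by at most $\epsilon_n\|V\|$, where $\epsilon_n=C\sqrt k\,p^{3/2}n^{-1/2}\le1/2$.

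At a point of norm $r$, the local Lipschitz constant of $\psi$ is at most $\lambda/r$. So $\psi(V)$ changes by at most $2\lambda\epsilon_n=o(n^{-1/8})$. In the same way, $E\psi(V_{h,W})$ differs from its value at the nearest net point by at most $2\lambda\epsilon_n+2\lambda e^{-p/2}$. Adding these bounds proves the lemma. $\square$

*Proof of Theorem 3.* For $k=\lceil t_d/\log d\rceil$ we have $k\le d$ and $\tau_k^2\le C_1t_d$. So $\log\sigma\le C_2t_d$ in Lemma 1 with $\tau=\tau_k$, and the lemma applies when $C$ is large. Also $\eta_p\le n^{-\beta/10}$, so Proposition 1 applies.

Define $\Delta$ as $\hat\Delta$, with $M$ in place of $\hat M$. By Proposition 1(a), $\Delta(v)=0$ for $v\perp\mathcal S_p$. Now let $v$ be a unit vector with $v_1=P_{\mathcal S_p}v\ne0$, and put $j=\lceil\tau_k/\|v_1\|\rceil\le2\tau_k/\|v_1\|$. Both parts of Proposition 1 give
$$3\le\|M(jv_1,W_0)-M(0,W_0)\|\le\sum_{i=0}^{j-1}\|M(iv_1+v,W_0)-M(iv_1,W_0)\|\le j\Delta(v).$$
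Hence $\|P_{\mathcal S_p}v\|\le\tau_k\Delta(v)$.

On the event of Lemma 1, $|\hat\Delta-\Delta|\le2n^{-1/10}$ on the unit sphere. Comparing $\hat{\mathcal V}$ with the candidate $\mathcal S_p$ shows that $\Delta(v)\le4n^{-1/10}$ for every unit $v\perp\hat{\mathcal V}$. By (A.4) and the bound $L\le d$,
$$E\,L(\hat{\mathcal S},\mathcal S)\le d\{C\sqrt{p/n}+4\tau_kn^{-1/10}+n^{-\beta/10}\}^2+d/n\le n^{-c}.\qquad\square$$

*Proof of the upper bound in Theorem 5.* Since $L\le d$, we may assume $n\ge d^C$ for a large $C$. Take $k=\lfloor\log n/(200\log d)\rfloor$ and $\tau=0$. Then $1\le k\le d$, $\eta_p^2\le1/d$, and Lemma 1 applies. Let $\hat W$ maximize $\|\hat M(0,W)\|$, and put $\hat{\mathcal V}=\mathrm{ran}(\hat W)$.

For fixed $W$, let $U'$ be a conditionally independent copy of $U$ given $W^{\mathsf T}Z^{(p)}$. By Bessel's inequality and (3.2),
$$E\|F(U)\|^2-\|M(0,W)\|^2\ge\tfrac12E\|F(U)-F(U')\|^2\ge\tfrac12E\|U-U'\|^2=L\{\mathrm{ran}(W),\mathcal S\}.$$
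At $W_0$, the left side is at most $2K^2d/k$ by (A.2). On the event of Lemma 1,
$$\|M(0,W_0)\|^2-\|M(0,\hat W)\|^2\le4\sigma n^{-1/10}\le1.$$
Thus $L(\hat{\mathcal V},\mathcal S)\le3K^2d/k$ on that event. By (A.3), passing to $\hat{\mathcal S}$ changes $\sqrt L$ by at most 1. The exceptional event adds at most $d/n$ to the expected loss. $\square$

**A.4. Links that hide an index.** Fix $\epsilon\in(0,1/20)$ so that
$$(1+2\epsilon)(1+6\epsilon)/(1-6\epsilon)\le K.$$
Let $q=d^3$, and let $\gamma$ be the standard normal law. We first construct a slowly varying random matrix whose values at the sample points are nearly independent. Its first property is a random projection bound of the type proved by Johnson and Lindenstrauss [16] and Baraniuk and Wakin [4].

**Lemma 2.** *Let $1\le b\le r\le d$ and $1\le m\le d$ be integers, and let $k=\lfloor r/b\rfloor$. There is a Gaussian field $G:\mathbb R^r\to\mathbb R^{q\times(m+1)}$ with the following properties.*

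*(a) With probability tending to 1 as $d\to\infty$, uniformly in $b,r,m$, for all $w,w',y$,*
$$\big|\|G(w)y\|-\|y\|\big|\le\epsilon\|y\|,\qquad\|G(w)-G(w')\|_{\rm op}\le3b^{-1/2}\|w-w'\|.$$

*(b) Let $w_1,\ldots,w_n$ be i.i.d. $N(0,I_r)$, independent of $G$. The law of $(w_i,G(w_i))_{i\le n}$ is within total variation distance $d^3n(2b)^{-k/2}$ of the law of $(w_i,G_i)_{i\le n}$. Here the entries of the matrices $G_i$ are i.i.d. $N(0,1/q)$, independent of the $w_i$.*

*(c) For every realization, the entries of $G$ are orthogonal in $L_2(\gamma^r)$ to all polynomials of degree less than $k$.*

*Proof.* Let $\vartheta_i=2\pi\gamma((-\infty,w_i])$. This is a $\sqrt{2\pi}$-Lipschitz function of the coordinate $w_i$, and it is uniform on $[0,2\pi]$ under $\gamma$. Take disjoint sets $I_1,\ldots,I_k$ of $b$ coordinates each, and define the unit vector
$$\Phi=\bigotimes_{j=1}^k b^{-1/2}(\cos\vartheta_i,\sin\vartheta_i)_{i\in I_j}.$$
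Set $G(w)y=\Gamma\{\Phi(w)\otimes y\}$, where $\Gamma$ has $q$ rows and i.i.d. $N(0,1/q)$ entries.

The factors of $\Phi$ are independent with mean zero. A monomial of degree less than $k$ omits one of the sets $I_j$, which proves (c).

Each factor is orthogonal to its own derivatives. So for a unit direction $e$ in the $kb$ angles, $\|\partial_e\Phi\|=b^{-1/2}$. Consider the unit vectors $\Phi\otimes y$ and $\sqrt b\,\partial_e\Phi\otimes y$, where $\|e\|=\|y\|=1$. They depend on at most $3d+1$ bounded parameters, with Lipschitz constant polynomial in $d$. They therefore have an $\epsilon2^{-d-1}$-net of log-cardinality $O(d^2)$. At each net point $v$,
$$P(|\|\Gamma v\|-1|>\epsilon/2)\le2e^{-cq}.$$
Moreover $E\|\Gamma\|_{\rm HS}^2=(2b)^k(m+1)\le2^d(d+1)$, so $\|\Gamma\|_{\rm op}\le2^d$ with probability tending to 1. Hence, with probability tending to 1, $|\|\Gamma v\|-1|\le\epsilon$ for all of these unit vectors. Integrating along segments gives (a), since $(1+\epsilon)\sqrt{2\pi}<3$.

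For (b), condition on the sample points and put $\Omega=(\langle\Phi(w_i),\Phi(w_j)\rangle)_{i,j\le n}$. After scaling, we compare $q(m+1)$ independent copies of $N(0,\Omega)$ with as many copies of $N(0,I_n)$. If $\|\Omega-I\|_{\rm HS}\le1/2$, the Kullback–Leibler divergence is at most $q(m+1)\|\Omega-I\|_{\rm HS}^2/2$. By Pinsker's inequality, the total variation distance is then at most
$$2\sqrt{q(m+1)}\,\|\Omega-I\|_{\rm HS}.$$
This bound is trivial in the other case. For $i\ne j$, each factor contributes $1/(2b)$ to $E\Omega_{ij}^2$, so $E\Omega_{ij}^2=(2b)^{-k}$. Taking expectations proves (b). $\square$

Next we pass a vector $x\in\mathbb R^m$ through $G(w)$ while $\|x\|\le\rho$, and rotate it slowly into view when it is larger. The rotation is the logarithmic spiral familiar from John [15]. Put
$$\theta(x)=\min\{\pi/2,\ \epsilon\log_+(\|x\|/\rho)\},\qquad R=2\rho/\epsilon,\qquad\zeta(x)=\{R^2-\min(\|x\|,\rho)^2\}^{1/2},$$
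and
$$\Xi(x,w)=\Big(w,\ \ G(w)\big(x\cos\theta(x),\,\zeta(x)\big),\ \ x\sin\theta(x)\Big).$$
We identify the Euclidean target space with a subspace of $\mathcal H_Y$. For $\|x\|\le\rho$,
$$\Xi(x,w)=(w,\ G(w)y,\ 0),\qquad\text{where }y=(x,\zeta(x))\text{ has norm }R.\tag{A.5}$$

**Lemma 3.** *There is $c_\epsilon\in(0,1)$ such that, if $\rho^2\le c_\epsilon b$ and $G$ satisfies Lemma 2(a), then $\Xi$ multiplies every distance by a factor in $[1-5\epsilon,1+5\epsilon]$.*

*Proof.* Let $\|x'\|\le\|x\|$. Then
$$\|x'\|\,|\theta(x)-\theta(x')|\le\epsilon\|x-x'\|,\qquad|\zeta(x)-\zeta(x')|\le\epsilon\|x-x'\|.$$
So the increment of $(x\cos\theta,\zeta,x\sin\theta)$ is within $2\epsilon\|x-x'\|$ of $((x-x')\cos\theta(x),\,0,\,(x-x')\sin\theta(x))$. The latter vector has norm $\|x-x'\|$. Applying the same matrix $G(w)$ at both points changes lengths by a further factor in $[1-\epsilon,1+\epsilon]$. Finally, replacing $G(w)$ by $G(w')$ at the second point causes an error of at most
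$$3b^{-1/2}(\rho e^{\pi/(2\epsilon)}+R)\|w-w'\|.$$
This is at most $\epsilon\|w-w'\|$ when $c_\epsilon$ is small. Combining the three errors gives the result. $\square$

For $a<1$ we first coil the hidden index, using a truncated form of the embedding of Assouad [3].

**Lemma 4.** *For all large $\tau$ there is $\chi:\mathbb R\to\mathbb R^m$, with $m\le C\log\tau$, such that*
$$\omega(|s-s'|)\le\|\chi(s)-\chi(s')\|\le(1+2\epsilon)|s-s'|,\qquad\sup_{|s|\le\tau}\|\chi(s)\|\le C_3\tau^a.$$

*Proof.* For $a=1$ take $\chi(s)=s$. For $a<1$ use the real and complex coordinates
$$\tau^{a-1}s,\qquad(1+\epsilon)R_0e^{\mathrm is/R_0},\qquad4\cdot2^{ja}e^{\mathrm is/2^j}\quad(j_0\le j\le\log_2\tau).$$
The speed is at most $1+2\epsilon$ if the constant $j_0$ and $\tau$ are large. Let $r=|s-s'|$. The first coordinate gives the lower bound for $r\ge\tau$. The second gives it for $r\le2^{j_0}$, if $R_0$ is a large constant. For $2^j\le r\le2^{j+1}$, the $j$th circle has a chord of length at least $8\sin(1/2)\,2^{ja}\ge r^a$. The bound on $\|\chi\|$ follows by summing a geometric series. $\square$

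Given $\tau$, take $r=d-1$, $\rho=C_3\tau^a$ and $b=\lceil\rho^2/c_\epsilon\rceil$, and define
$$F(s,w)=\Xi(\chi(s),w)/(1-6\epsilon).\tag{A.6}$$
The function $x\mapsto\omega(\sqrt x)^2$ is subadditive. So Lemmas 3 and 4 show that $F$ satisfies (3.2) whenever $G$ satisfies Lemma 2(a).

In the proofs of Theorems 4 through 6 we take $Y=F(U)$, with $\|F(0)\|\le C\sqrt d$ and with indices among the first $d^2$ scores. Assumption 3 then holds, whatever $\Sigma_{XX}$ is.

**A.5. Lower bounds.**

*Proof of Theorem 4.* It suffices to treat $n=\lfloor\exp(ct_d)\rfloor$. Put $t=\log n$, and use (A.6) with $\tau^2=4t$. Then $b\asymp t^a$ and $k\asymp d/t^a$, with implied constants independent of $c$. For large $d$ we also have $\log(2b)\ge a\log d/\{2(1+a)\}$. Thus
$$\tfrac12k\log(2b)\ge c_1d\log d/t^a\ge c_1c^{-(1+a)}t\ge2t$$
if $c$ is small. The distance in Lemma 2(b) is therefore at most $d^3/n\to0$.

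Consider $d$ hypotheses. Under the $j$th, $w=(Z_1,\ldots,Z_{d-1})$, $s=Z_{d-1+j}$ and $Y=F(s,w)$. Let $\mathcal S^{(j)}$ be the span of these $d$ coordinates, and let $\bar P_j$ be the law of the sample averaged over $G$.

With probability at least $1-2/n$, every observed $s_i$ lies in $[-\tau,\tau]$, so that (A.5) applies. If $\|y\|=R$, then $G_iy\sim N(0,R^2I_q/q)$, whatever the direction of $y$. By Lemma 2(b), every $\bar P_j$ is therefore within total variation distance $o(1)$ of the same law $P_0$. Under $P_0$, the middle blocks of the responses are i.i.d. Gaussian vectors independent of the predictors, and the last blocks are zero.

Two coordinate subspaces $\mathcal S',\mathcal S''$ of dimension $d$ that share exactly $d-m$ coordinates satisfy
$$L(\mathcal V,\mathcal S')+L(\mathcal V,\mathcal S'')=2d-\mathrm{tr}\{P_{\mathcal V}(P_{\mathcal S'\cap\mathcal S''}+P_{\mathcal S'+\mathcal S''})\}\ge m.\tag{A.7}$$
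So the events $\{L(\hat{\mathcal S},\mathcal S^{(j)})<1/2\}$ are disjoint. One of them has $P_0$-probability at most $1/d$, and hence $\bar P_j$-probability $o(1)$. Since Lemma 2(a) holds with probability tending to 1, some realization of $G$ satisfying it also gives this event probability $o(1)$. The corresponding law lies in $\mathcal P_a^*$. None of these bounds depends on the estimator. $\square$

*Proof of the lower bound in Theorem 5.* Put $t=\log n\ge\log d$ and
$$m=\lfloor c_2d\log d/t\rfloor,\qquad r=d-m,\qquad\rho^2=8m,\qquad b=\lceil\rho^2/c_\epsilon\rceil.$$
Take $c_2$ small, and then $c^2\le c_2/2$. For large $d$ we have $m\ge\max(t,\sqrt d)$ and $m\le b\le9m/c_\epsilon\le d/4$. Hence $k\ge d/(4b)$, and
$$\tfrac12k\log(2b)\ge\frac{c_\epsilon t}{144c_2}\ge5t.$$
The distance in Lemma 2(b) is at most $d^3n^{-4}\le1/d$.

Let $F=\Xi/(1-6\epsilon)$ and $w=(Z_1,\ldots,Z_r)$. Under the $j$th of $d$ hypotheses, let $x$ be the $j$th block of $m$ scores following $Z_r$. The inequality $P(\chi_m^2>m+2\sqrt{mu}+2u)\le e^{-u}$ (Laurent and Massart [17]) gives
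$$P(\|x\|>\rho)\le e^{-2m}\le n^{-2}.$$
So (A.5) applies to the whole sample with probability at least $1-1/n$. The preceding argument and (A.7) now give, for any estimator, a law in $\mathcal P_1^*$ under which $L\ge m/2$ with probability $1-o(1)$. $\square$

*Proof of Theorem 6.* Take $m=1$, $(x,w)=U=Z^{(d)}$ and $Y=\Xi(x,w)/(1-6\epsilon)$. Choose a constant $\rho$ with $E[x^21\{|x|\le\rho\}]\ge1-\delta/2$, and let $b=\lceil\rho^2/c_\epsilon\rceil$. When $G$ satisfies Lemma 2(a), the link is injective, so $E(U_1|Y)=x$.

Here $k$ is proportional to $d$. If $c$ is small, the distance in Lemma 2(b) for the $n$ sample points and the new point tends to zero.

Clipping $\hat m$ to $[-\rho,\rho]$ does not increase the loss $\{\hat m(Y)-x\}^21\{|x|\le\rho\}$, and bounds it by $4\rho^2$. Replace the values of $G$ by independent matrices. Then, conditionally on $|x|\le\rho$, the variable $x$ has mean zero and, by (A.5), is independent of the sample and of $Y$ jointly. The expected loss is therefore at least $1-\delta/2$. Returning to $G$, and conditioning on the event in Lemma 2(a), changes it by $o(1)$. $\square$

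*Proof of Theorem 2.* Put $J=\lfloor cd^{1/(1+a)}\rfloor$, and use the construction (A.6) with $\tau^2=16J$. Then $k\asymp d/J^a$, so $k>J$ if $c$ is small. Fix $G$ satisfying Lemma 2(a), and write $U=(s,w)$ and
$$\Xi(\chi(s),w)=(w,\ V(s,w),\ f(s)).$$
The map $V$ is bounded. By Lemma 2(c), it is orthogonal to every polynomial of degree at most $J$. The map $f$ vanishes on $[-\tau,\tau]$ and satisfies $\|f(s)\|\le C|s|$. We hide $f$ by matching Gaussian moments, a device used for lower bounds by Diakonikolas, Kane and Stewart [9].

*Step 1: dual functions.* Let $P$ be a polynomial in $s$ of degree at most $J$, with unit norm in $L_2(\gamma)$. The Hermite recurrence gives $E[s^2P^2]\le4(J+1)$. By Jensen's inequality,
$$E[e^{-s^2/2}P^2]\ge e^{-2J-2}.$$
Cramér's inequality $|H_j(s)|\le e^{s^2/4}$ (Indritz [13]) gives $|P(s)|\le\sqrt{J+1}\,e^{s^2/4}$.

By Riesz representation, for each $s'$ there is thus a polynomial $P_{s'}$ of degree at most $J$ and norm at most $\sqrt{J+1}\,e^{2J+2+s'^2/4}$ such that $u_{s'}(s)=e^{-s^2/2}P_{s'}(s)$ satisfies
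$$E[u_{s'}(s)H_j(s)]=H_j(s'),\qquad0\le j\le J.$$
Apply Cramér's inequality to $P_{s'}$ and to $sP_{s'}-P_{s'}'$, whose norm is at most $\sqrt{J+1}\,\|P_{s'}\|$. For large $J$, this shows that $u_{s'}$ and its derivative are bounded by $\nu(s')=e^{3J+s'^2/4}$. Also
$$\int_{|s'|>\tau}|s'|\,\nu(s')\,\gamma(ds')\le2e^{-J}.\tag{A.8}$$

*Step 2: a noisy version of $f$.* Given $s$, draw $s'$ from the nonnegative measure
$$\tfrac12\,1\{|s'|>\tau\}\big[\delta_s(ds')+\{\nu(s')-u_{s'}(s)\}\gamma(ds')\big],$$
and place the remaining mass at 0. By (A.8), the displayed measure has mass less than 1. If we multiply it by $H_j(s)$, $1\le j\le J$, and integrate over $s$, the terms $\delta_s$ and $u_{s'}$ cancel and the term $\nu$ vanishes. Therefore
$$E[H_j(s)|s']=0,\qquad1\le j\le J.$$
Moreover $E[2f(s')|s]=f(s)+e(s)$. By (A.8), the supremum norm and the Lipschitz constant of $e$ are $O(e^{-J})$. So $\|e(s_1)-e(s_2)\|\le\epsilon\,\omega(|s_1-s_2|)$ for large $d$.

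*Step 3: the response.* Let $V_*=\sup\|V\|$. Given $U$, choose $i\le q$ uniformly, and let $\tilde V=\pm qV_*e_i$ with probabilities $(1\pm V_i/V_*)/2$. Then $E(\tilde V|U)=V$, and the conditional law of $\tilde V$ is affine in $V$. Let $(1-6\epsilon)Y$ be one of
$$(3w,0,0),\qquad(0,3\tilde V,0),\qquad(0,0,6f(s')),$$
chosen with equal probabilities. All randomizations depend on $X$ only through $U$. Then $Y$ has finite moments of all orders, (1.1) holds, and
$$(1-6\epsilon)E(Y|U)=\Xi(\chi(s),w)+(0,0,e(s)).$$
By Lemmas 3 and 4 and the choice of $\epsilon$, this link satisfies (3.2).

For any Borel set $D$, the probability $P(Y\in D|U)$ is a sum of three terms: a function of $w$, an affine function of $V$, and a function of $s$ orthogonal to $H_1,\ldots,H_J$. Each term is orthogonal to $H_\alpha(Z)$ when $\alpha_1\ge1$ and $|\alpha|\le J$. Hence $E[H_\alpha(Z)|Y]=0$. $\square$

## REFERENCES

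[1] Adcock, B., Griebel, M. and Maier, G. (2024). The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440.

[2] Adcock, B., Maier, G. and Parhi, R. (2025). Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805.

[3] Assouad, P. (1983). Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* **111** 429–448.

[4] Baraniuk, R. G. and Wakin, M. B. (2009). Random projections of smooth manifolds. *Found. Comput. Math.* **9** 51–77.

[5] Bizeul, P. and Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. Preprint.

[6] Chen, R., Tian, S., Huang, D., Lin, Q. and Liu, J. S. (2023). On the optimality of functional sliced inverse regression. arXiv:2307.02777.

[7] Damian, A., Lee, J. D. and Bruna, J. (2025). The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

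[8] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1** 317–366. North-Holland, Amsterdam.

[9] Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Proc. 58th IEEE Symposium on Foundations of Computer Science* 73–84.

[10] Ferré, L. and Yao, A. F. (2003). Functional sliced inverse regression analysis. *Statistics* **37** 475–488.

[11] Huang, D., Tian, S. and Lin, Q. (2023). On the structural dimension of sliced inverse regression. arXiv:2305.04340.

[12] Hsing, T. and Eubank, R. (2015). *Theoretical Foundations of Functional Data Analysis, with an Introduction to Linear Operators.* Wiley, Chichester. (Background on random elements of Hilbert spaces.)

[13] Indritz, J. (1961). An inequality for Hermite polynomials. *Proc. Amer. Math. Soc.* **12** 981–983.

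[14] Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge Univ. Press, Cambridge.

[15] John, F. (1961). Rotation and strain. *Comm. Pure Appl. Math.* **14** 391–413.

[16] Johnson, W. B. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* **26** 189–206.

[17] Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28** 1302–1338.

[18] Li, B. and Song, J. (2022). Dimension reduction for functional data based on weak conditional moments. *Ann. Statist.* **50** 107–128.

[19] Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86** 316–327.

[20] Liu, Y. (2026). Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.

[21] Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22** 1679–1706.

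[22] Yuan, G., Xu, M., Kpotufe, S. and Hsu, D. (2023). Efficient estimation of the central mean subspace via smoothed gradient outer products. arXiv:2312.15469.
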